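\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{enumerate,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem*{hypothesis}{Small-Set Expansion Hypothesis}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ncut}{\operatorname{NCut}}
\newcommand{\nassoc}{\operatorname{NAssoc}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\lost}{\operatorname{lost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{Hardness and Bicriteria Approximation for\\ Normalized Associations Clustering with a Cost per Cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

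\begin{document}
\maketitle

\begin{abstract}
We study the clustering objective of Łącki, Mirrokni and Sohler, in which a cluster $C$ contributes $\lambda+2|E(C)|/\vol(C)$.
It has a constant-factor approximation for $\lambda\ge 0$ and is trivial for $\lambda\le -1$.
We treat the remaining range $\lambda=-\theta\in(-1,0)$, where every cluster has a cost.
For each fixed rational $\theta$ and each $\epsilon>0$, the problem is NP-hard to approximate within a factor of $n^{1/4-\epsilon}$.

A constant factor is possible again if the algorithm pays a smaller cost $\theta'$ per cluster.
For fixed $\theta$ and $\epsilon$, we obtain expected value $\Omega(\min\{\opt,(1/\theta')^{2\theta/(1-\theta)-\epsilon}\})$ in polynomial time, where $\opt$ is the optimum at cost $\theta$.
The exponent is optimal under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$: for fixed rational $\theta,\theta'$, no polynomial-time algorithm can guarantee more than $(1/\theta')^{2\theta/(1-\theta)}+3$, even if $\opt$ exceeds any given constant.
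The algorithm rests on a spectral inequality. If the random walk on a graph has $r$ eigenvalues that are at least $\theta$, then $r^{(1+\theta)/(2\theta)+\epsilon}$ clusters suffice for normalized association $\Omega_{\theta,\epsilon}(r)$.
\end{abstract}

\section{Introduction}

An objective for graph clustering can take the number of clusters as part of the input, or it can put a price on each cluster.
Normalized cut and normalized association~\cite{SM00,YS03} are of the first kind.
Łącki, Mirrokni and Sohler~\cite{LMS22} introduced a version of the second kind, related to them as facility location is related to $k$-median.
Each cluster earns the fraction of its volume that stays inside it, plus a fixed amount $\lambda$.
They gave a linear-time constant-factor approximation for $\lambda\in[0,1]$, and showed that the problem is trivial for $|\lambda|\ge1$.

This leaves $\lambda\in(-1,0)$, the range in which $\lambda$ really is a price.
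For $\lambda\ge0$, the analysis of~\cite{LMS22} shows that a collection of stars comes within a constant factor of the optimum, so the guarantee says little about large communities.
For $\lambda=-\theta$, a cluster is profitable only if it keeps more than a $\theta$ fraction of its volume.
Negative values of $\lambda$ are also the ones that steer the objective towards normalized cuts with few clusters, a task at which greedy heuristics do well in practice~\cite{TCR12,LMS22}.
We know of no previous approximation guarantee or inapproximability result for this range.

In this paper we show that constant-factor approximability ends exactly at $\lambda=0$, unless $\mathrm{P}=\mathrm{NP}$.
We then ask how much cheaper the clusters of an algorithm must be for it to compete with the optimum again.
We give an algorithm whose discount does not depend on the size of the graph, and we prove that the exponent in this discount is optimal under the Small-Set Expansion Hypothesis.

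\subsection{Objective Definition}

Unless stated otherwise, a graph $G=(V,E)$ is simple and undirected, has $n$ vertices and $m$ edges, and has no isolated vertex.
For $C\subseteq V$, we write $E(C)$ for the set of edges inside $C$ and $\vol(C)$ for the sum of the degrees in $C$.
A \emph{clustering} is a partition of $V$ into nonempty sets, and a \emph{partial clustering} is such a partition of a subset of $V$.

\begin{definition}
The \emph{quality} of a nonempty set $C$ is $q(C)=2|E(C)|/\vol(C)$.
For a (partial) clustering $\CC$, let $\nassoc(\CC)=\sum_{C\in\CC}q(C)$ and $\ncut(\CC)=|\CC|-\nassoc(\CC)$.
For a cost $\theta\in(0,1)$, let
\[
Q^{-\theta}(\CC)=\nassoc(\CC)-\theta|\CC|=(1-\theta)|\CC|-\ncut(\CC).
\]
We write $\opt_\theta(G)$ for the maximum of $Q^{-\theta}$ over all clusterings of $G$.
\end{definition}

This is the objective $Q^\lambda_{\deg}$ of~\cite{LMS22} with $\lambda=-\theta$.
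That paper also allows other vertex weights in place of the degrees.
Our lower bounds carry over to that more general problem, but our algorithm is for degree weights only.

\subsection{Our Results}

The clustering $\{V\}$ always has value $1-\theta$. Our first result is that it is hard to do much better.

\begin{theorem}\label{thm:np}
Fix a rational $\theta\in(0,1)$ and $\epsilon\in(0,1/8)$.
It is NP-hard to distinguish connected graphs with $\opt_\theta\ge n^{1/4-\epsilon}$ from those with $\opt_\theta\le n^\epsilon$.
Under randomized reductions, $1/4$ can be replaced by $1/3$.
\end{theorem}

So unless $\mathrm{P}=\mathrm{NP}$, there is no $\gamma>0$ for which a deterministic polynomial-time algorithm can guarantee value $\Omega(\opt_\theta^{\gamma})$.
The inapproximability of modularity~\cite{DLT15} comes from instances whose optimum is nearly zero. Here the optimum is always at least $1-\theta$.

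\paragraph{Reducing the cost per cluster.}
We next charge the algorithm $\theta'\le\theta$ per cluster, while the optimum still pays $\theta$.
The following two theorems are our main result.

\begin{theorem}\label{thm:alg}
Fix $\theta\in(0,1)$ and $\epsilon>0$.
There are a constant $c=c(\theta,\epsilon)>0$ and a randomized polynomial-time algorithm that, given $G$ and $\theta'\in(0,\theta]$, returns a clustering $\CC$ with
\[
\E\big[Q^{-\theta'}(\CC)\big]\ \ge\ c\cdot\min\Big\{\opt_\theta(G),\ (1/\theta')^{\frac{2\theta}{1-\theta}-\epsilon}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:sse}
Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
Fix rationals $0<\theta'\le\theta<1$ and any constant $M$.
No randomized polynomial-time algorithm, given a graph with $\opt_\theta\ge M$, finds with probability at least $1/2$ a clustering $\CC$ with
\[
Q^{-\theta'}(\CC)\ >\ (1/\theta')^{\frac{2\theta}{1-\theta}}+3 .
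\]
\end{theorem}

Thus a cost of $\opt_\theta^{-(1-\theta)/(2\theta)-\epsilon}$ is low enough for a constant-factor approximation.
Under the assumptions of Theorem~\ref{thm:sse}, the exponent $(1-\theta)/(2\theta)$ cannot be made smaller.

The closest earlier lower bound is due to Raghavendra, Steurer and Tulsiani~\cite[Theorem~3.5]{RST12}.
Under the same hypothesis, it separates graphs with many disjoint sets of quality $1-\epsilon-o(\epsilon)$ from graphs that expand like Gaussian space with correlation $1-\epsilon/2$.
Ghoshal and Lee~\cite{GL22} treat a single set of prescribed size at small correlation.
For Theorem~\ref{thm:sse}, the quality and the correlation must match for every $\theta$.
We must also handle clusters of vanishing relative size, about which these results say nothing.
We give a self-contained proof that uses the symmetrized product graph of~\cite{RS10,RST12}.

\paragraph{Eigenvalues and normalized associations.}
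Let $r_\theta(G)$ be the number of eigenvalues of the random walk on $G$ that are at least $\theta$.
Theorem~\ref{thm:alg} follows from an unconditional inequality.

\begin{theorem}\label{thm:spectral}
Fix $\theta\in(0,1)$ and $\epsilon>0$.
There are a constant $c=c(\theta,\epsilon)>0$ and a randomized algorithm that, given $G$ and an integer $K\ge1$, runs in time $\mathrm{poly}(n,K)$ and returns a clustering $\CC$ with at most $K$ clusters and
\[
\E[\nassoc(\CC)]\ \ge\ c\cdot\min\Big\{r_\theta(G),\ K^{\frac{2\theta}{1+\theta}-\epsilon}\Big\}.
\]
\end{theorem}

Higher-order Cheeger inequalities~\cite{LOT14,LRTV12}, including the recent sharp form of Li~\cite{Li26}, give $\Omega(r)$ disjoint sets of constant quality when $r$ eigenvalues are $1-O(1/\log r)$.
For fixed $\theta<1$ and large $r$ their conductance bounds exceed $1$.
Arora, Barak and Steurer~\cite{ABS15} find a small set of high quality from eigenvalues bounded away from $1$, but their guarantee depends on $\log r/\log n$.
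Theorem~\ref{thm:spectral} applies to every $\theta$ and $r$, and its exponent is tight on the noisy hypercube (see Section~\ref{sec:basic}).
Its new feature is that $K$ may be much larger than $r$.
The isotropy of the spectral embedding, on which~\cite{LOT14,LRTV12} rely, is then too weak to keep the clusters small.

\paragraph{Normalized cut.}
The clusterability condition $\ncut(\CC)\le(1-\rho)|\CC|$ is mentioned in~\cite{LMS22}.
Under this condition we can compete with a $k$-clustering using polynomially many clusters in $k$. The algorithm of~\cite{LMS22} has no bound on its number of clusters.

\begin{corollary}\label{cor:k}
Fix $\rho\in(0,1)$ and $\epsilon>0$.
Given $k$ and a graph that has a $k$-clustering with $\ncut\le(1-\rho)k$, one can find in randomized polynomial time a clustering with at most $k^{\frac{1+\rho}{2\rho}+\epsilon}$ clusters and expected normalized association $\Omega_{\rho,\epsilon}(k)$.
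Under the assumptions of Theorem~\ref{thm:sse}, this is impossible with $k^{\frac{1+\rho}{2\rho}-\epsilon}$ clusters.
\end{corollary}

\section{Basic Properties of Our Objective}\label{sec:basic}

Let $\pi(v)=\deg(v)/\vol(V)$.
Expectations, norms and inner products of functions on $V$ are taken with respect to $\pi$.
Let $P$ be the random walk operator, so that $Pf(v)$ is the average of $f$ over the neighbors of $v$.
It is self-adjoint, and $q(C)=\ip{\one_C}{P\one_C}/\pi(C)$.

\begin{lemma}\label{lem:rank}
We have $1-\theta\le\opt_\theta(G)\le r_\theta(G)$.
\end{lemma}

\begin{proof}
The clustering $\{V\}$ gives the lower bound.
Let $f_i$ be orthonormal eigenfunctions of $P$ with eigenvalues $\mu_i\le 1$.
For any clustering $\CC$, the functions $\phi_C=\one_C/\sqrt{\pi(C)}$ are orthonormal. By Bessel's inequality,
\[
Q^{-\theta}(\CC)=\sum_i(\mu_i-\theta)\sum_{C\in\CC}\ip{\phi_C}{f_i}^2\le\sum_i\max\{\mu_i-\theta,0\}\le r_\theta(G).\qedhere
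\]
\end{proof}

We also use the usual sweep over level sets.

\begin{lemma}\label{lem:sweep}
Let $S\subseteq V$ be nonempty and let $\phi:S\to\mathbb{R}_{>0}$.
Some nonempty set $C=\{u\in S:\phi(u)\ge t\}$ satisfies
\[
q(C)\ \ge\ \frac{2\sum_{uv\in E(S)}\min\{\phi(u),\phi(v)\}}{\sum_{u\in S}\deg(u)\phi(u)}.
\]
\end{lemma}

\begin{proof}
The numerator and the denominator are the integrals of $2|E(C)|$ and $\vol(C)$ over $t>0$.
\end{proof}

One of our reductions passes through \emph{multigraphs}.
By this we mean symmetric nonnegative integer matrices $(a_{uv})$ with positive row sums $\deg(u)$.
We define $\pi$ and $P$ as before.
For $f:V\to[0,1]$ we put $q(f)=\ip{f}{Pf}/\E f$, with $q(0)=0$, and we write $q(C)=q(\one_C)$.
A standard expander construction takes us back to simple graphs. The proof is in the appendix.

\begin{lemma}\label{lem:blowup}
Given a multigraph $H$ and an integer $J\ge1$, one can construct a simple graph $H'$ in time polynomial in $J$, $|V(H)|$ and $\max a_{uv}$, with the following properties.
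The vertices of $H'$ are partitioned into equal \emph{clouds}, one for each vertex of $H$.
If $C\subseteq V(H')$ is nonempty and $f(u)$ is the fraction of cloud $u$ that lies in $C$, then $q(C)\le q(f)+2/J$.
If $C$ is a union of clouds, then $q(C)=q(f)$.
Moreover, $r_\theta(H')\ge r_\theta(H)$ for all $\theta$.
\end{lemma}

For example, let $\theta$ be rational and let $H$ be the hypercube $\{\pm1\}^d$ with the noise operator of correlation $\theta$.
Then $r_\theta(H)>d$, and hypercontractivity~\cite{OD14} gives $q(f)\le(\E f)^{(1-\theta)/(1+\theta)}$.
By concavity, any $K$ clusters of $H'$ have total quality at most $K^{2\theta/(1+\theta)}+2K/J$.
Since $d$ and $J$ are arbitrary, the exponent in Theorem~\ref{thm:spectral} cannot be improved.

\section{Constant-factor Approximation with a Reduced Cost}

In this section we prove Theorems~\ref{thm:spectral} and~\ref{thm:alg}.
We embed the vertices using the top eigenfunctions and round the embedding in two ways.
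If many vertices have a crowded neighborhood in the embedding, then $K$ random centers capture a constant fraction of the eigenspace. A star-forming step turns this into association $\Omega(r_\theta)$.
Otherwise the embedding is so spread out that Gaussian threshold rounding works with $K$ clusters, however large $K$ is compared with the dimension.
This case distinction is similar in spirit to the one between local and global correlation in~\cite{BRS11}.

Fix $\theta$ and $\epsilon$, and let
\[
r=r_\theta(G),\qquad \eta=\min\{\epsilon,\theta\}/10,\qquad R=8/\eta .
\]
Hidden constants depend only on $\theta$ and $\epsilon$. So do the terms $o(1)$, which refer to $K\to\infty$.
As is customary, we describe the algorithm with exact eigenvectors and Gaussian samples.

Let $f_1,\dots,f_r$ be orthonormal eigenfunctions with eigenvalues at least $\theta$.
Let $F(u)=(f_1(u),\dots,f_r(u))$ and $h(u)=\|F(u)\|$, so that $\E h^2=r$.
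We ignore the vertices with $h(u)=0$, and for the others we put $x_u=F(u)/h(u)$.
For a vertex $u$ and an ordered edge $(u,v)$, define
\[
\nu(u)=\frac{\pi(u)h(u)^2}{r},\qquad \omega(u,v)=\frac{h(u)h(v)}{2mr}.
\]
Then $\nu$ is a probability measure, and $\omega$ has total mass at most $1$ by the Cauchy--Schwarz inequality. Moreover,
\begin{equation}\label{eq:corr}
\sum_{(u,v)}\omega(u,v)\ip{x_u}{x_v}=\frac1r\sum_{i=1}^r\ip{f_i}{Pf_i}\ge\theta .
\end{equation}

We make vertices of very different norms orthogonal.
For a shift $\sigma\in\{0,1/2\}$, let
\[
\lev(u)=\lfloor\tfrac12\log_R h(u)+\sigma\rfloor,\qquad y_u=x_u\otimes e_{\lev(u)},
\]
where $e_i$ are orthonormal vectors, one for each occupied level.
Within a level, $h$ varies by a factor less than $R^2$.

Let $B(u)=\{z:\ip{y_z}{y_u}\ge\eta\}$.
Call $u$ \emph{crowded} if $\nu(B(u))\ge1/K$, and let $Z$ be the set of crowded vertices.
Call an ordered edge $(u,v)$ \emph{good} if $u,v\notin Z$, $1/R\le h(u)/h(v)\le R$ and $\ip{y_u}{y_v}\ge\theta-\eta$.

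\begin{lemma}\label{lem:cases}
For one of the two shifts, either $\nu(Z)>\eta^2/64$ or the good edges have $\omega$-mass at least $\eta/8$.
\end{lemma}

\begin{proof}
By~\eqref{eq:corr}, the edges with $\ip{x_u}{x_v}\ge\theta-\eta$ have mass at least $\eta$.
If $h(u)$ and $h(v)$ differ by a factor greater than $R$, then $h(u)h(v)\le(h(u)^2+h(v)^2)/R$.
Such edges therefore have mass at most $2/R=\eta/4$.
Every other edge has both endpoints in one level for at least one of the two shifts.
Hence, for some shift, the edges that meet the last two conditions for being good have mass at least $3\eta/8$.

By the Cauchy--Schwarz inequality, the edges with an endpoint in $Z$ have mass at most $2\sqrt{\nu(Z)}$.
This is at most $\eta/4$ when $\nu(Z)\le\eta^2/64$.
\end{proof}

\subsection{Rounding a Crowded Embedding}

We first show that sets in which \emph{two} steps of the walk tend to stay can be turned into equally many clusters of comparable total quality.
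The random two-coloring and the use of stars are taken from~\cite{LMS22}. Here a whole set can play the role of a center or of a leaf.

\begin{lemma}\label{lem:stars}
Given disjoint nonempty sets $S_1,\dots,S_K$, one can find in randomized linear time a partial clustering $\CC$ with at most $K$ clusters and
\[
\E[\nassoc(\CC)]\ge\frac1{12}\sum_{j=1}^K\frac{\|P\one_{S_j}\|^2}{\pi(S_j)} .
\]
\end{lemma}

\begin{proof}
Let $e(v,j)$ be the number of neighbors of $v$ in $S_j$.
The sum in the statement equals $\sum_{v,j}s(v,j)$, where
\[
s(v,j)=\frac{e(v,j)^2}{\deg(v)\vol(S_j)} .
\]
Call the pair $(v,j)$ \emph{light} if $\deg(v)\le\vol(S_j)$, and \emph{heavy} otherwise.
Color the vertices red or blue independently and uniformly, and let $R_j$ be the set of red vertices of $S_j$.
We use one of the following two procedures, each with probability $1/2$.

In the first procedure, every vertex picks a uniformly random neighbor.
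The cluster $C_j$ consists of $R_j$ and the blue vertices whose pick lies in $S_j$.
Fix a light pair $(v,j)$ and a neighbor $u\in S_j$ of $v$.
With probability $e(v,j)/(4\deg(v))$, the vertex $u$ is red, $v$ is blue, and the pick of $v$ lies in $S_j$.
Conditioned on this event, the expected volume of $C_j$ is at most
\[
\vol(S_j)+\deg(v)+\sum_{v'\ne v}\deg(v')\frac{e(v',j)}{\deg(v')}\le3\vol(S_j).
\]
On this event the edge $uv$ contributes $2/\vol(C_j)$ to the objective.
No edge is counted twice, because $u$ is its red endpoint.
By Jensen's inequality, the $e(v,j)$ choices of $u$ together contribute at least $s(v,j)/6$ in expectation.

In the second procedure, every index $j$ independently picks a vertex, choosing $v$ with probability $e(v,j)/\vol(S_j)$.
Each blue vertex $v$ that is picked forms a cluster together with the sets $R_j$ of the indices that picked it.
There are at most $K$ such clusters.
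Fix a heavy pair $(v,j)$ and a neighbor $u\in S_j$ of $v$.
With probability $e(v,j)/(4\vol(S_j))$, the vertex $u$ is red, $v$ is blue, and $j$ picks $v$.
Conditioned on this event, the cluster of $v$ has expected volume at most
\[
\deg(v)+\vol(S_j)+\sum_{j'\ne j}e(v,j')\le3\deg(v).
\]
So this pair also contributes at least $s(v,j)/6$ in expectation.
\end{proof}

\begin{lemma}\label{lem:crowded}
One can find in randomized polynomial time a partial clustering with at most $K$ clusters and expected normalized association at least $\theta^2\eta^2\,r\,\nu(Z)/(24R^2)$.
\end{lemma}

\begin{proof}
Sample centers $z_1,\dots,z_K$ independently from $\nu$.
Let $S_j$ consist of the vertices $u$ for which $j$ is the first index with $z_j\in B(u)$.
A crowded vertex lies in some $S_j$ with probability at least $1-(1-1/K)^K\ge1/2$.
Hence $\E\sum_j\nu(S_j)\ge\nu(Z)/2$.

Fix a nonempty $S=S_j$.
All of its vertices lie in the level of $z_j$ and satisfy $\ip{x_u}{x_{z_j}}\ge\eta$. Therefore
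\[
\|P\one_S\|^2\ge\theta^2\sum_{i=1}^r\ip{\one_S}{f_i}^2
=\theta^2\big\|\E[\one_SF]\big\|^2
\ge\theta^2\ip{\E[\one_SF]}{x_{z_j}}^2
\ge\theta^2\eta^2\,\E[\one_Sh]^2 .
\]
We have both $\E[\one_Sh]\ge\pi(S)\min_Sh$ and $\E[\one_Sh]\ge r\nu(S)/\max_Sh$.
Multiplying these gives $\E[\one_Sh]^2\ge\pi(S)\,r\nu(S)/R^2$.
So $\|P\one_S\|^2/\pi(S)\ge\theta^2\eta^2r\nu(S)/R^2$, and we apply Lemma~\ref{lem:stars} to the nonempty sets $S_j$.
\end{proof}

\subsection{Rounding a Spread Embedding}

For the second case we use Gaussian thresholds followed by a sweep, as in~\cite{CMM06,LRTV12}.
The exponent that appears is the one known from unique games~\cite{CMM06,KKMO07}.

\begin{lemma}\label{lem:gauss}
If the good edges have $\omega$-mass at least $\eta/8$, one can find in randomized polynomial time a partial clustering with at most $K$ clusters and expected normalized association at least $K^{\frac{2\theta}{1+\theta}-6\eta-o(1)}$.
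\end{lemma}

\begin{proof}
Let $t=\sqrt{2\ln K}$ and sample independent standard Gaussian vectors $g_1,\dots,g_K$. Put
\[
T_j=\{u:\ip{g_j}{y_u}\ge t\},\qquad S_j=T_j\setminus\bigcup_{i\ne j}T_i .
\]
For each nonempty $S_j$, apply Lemma~\ref{lem:sweep} with $\phi=h^2$ to get a cluster $C_j\subseteq S_j$.
On a good edge, $\min\{h(u)^2,h(v)^2\}\ge h(u)h(v)/R$. Thus
\begin{equation}\label{eq:sweep}
q(C_j)\ \ge\ \frac1R\sum_{(u,v)\text{ good}}\omega(u,v)\,\frac{\one[u,v\in S_j]}{\nu(T_j)} .
\end{equation}

Fix $j$ and a good edge $(u,v)$, and let $\rho=\ip{y_u}{y_v}\ge\theta-\eta>0$.
Write $y_u=ap+bp'$ and $y_v=ap-bp'$, where $p,p'$ are orthonormal, $a=\sqrt{(1+\rho)/2}$ and $0\le b\le1$.
(We may add a dimension so that $p'$ exists.)
Let $s=(t+1)/a$, and let $\mathcal{E}$ be the event that
\[
s\le\ip{g_j}{p}\le s+1\qquad\text{and}\qquad|\ip{g_j}{p'}|\le1 .
\]
On $\mathcal{E}$ both $u$ and $v$ lie in $T_j$. Moreover,
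\[
\Pr[\mathcal{E}]=\Omega\big(e^{-(s+1)^2/2}\big)\ge K^{-\frac2{1+\rho}-o(1)} .
\]

We next bound the expectation of $\nu(T_j)$ given $\mathcal{E}$.
Since $u$ and $v$ are not crowded, $\nu(B(u)\cup B(v))\le2/K$.
Every other vertex $z$ satisfies $\ip{y_z}{p}=\ip{y_z}{y_u+y_v}/(2a)\le\eta/a$.
On $\mathcal{E}$, the directions $p$ and $p'$ therefore contribute at most $(s+1)\eta/a+1\le2\eta t+2$ to $\ip{g_j}{y_z}$.
The remaining part is a centered Gaussian of variance at most $1$, independent of $\mathcal{E}$.
Hence, for large $K$,
\[
\Pr[z\in T_j\mid\mathcal{E}]\le e^{-((1-2\eta)t-2)^2/2}\le K^{-1+4\eta+o(1)} .
\]
It follows that $\E[\nu(T_j)\mid\mathcal{E}]\le K^{-1+4\eta+o(1)}$.

A fixed vertex lies in $T_i$ with probability at most $e^{-t^2/2}/2=1/(2K)$.
So with probability at least $(1-1/K)^{K-1}\ge1/e$, independently of $g_j$, neither $u$ nor $v$ lies in any $T_i$ with $i\ne j$.
By Jensen's inequality,
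\[
\sum_{j=1}^K\E\bigg[\frac{\one[u,v\in S_j]}{\nu(T_j)}\bigg]
\ge K\cdot K^{-\frac2{1+\rho}-o(1)}\cdot K^{1-4\eta-o(1)}
=K^{\frac{2\rho}{1+\rho}-4\eta-o(1)} .
\]
The function $2\rho/(1+\rho)$ is increasing and $2$-Lipschitz on $[0,1]$, so $\frac{2\rho}{1+\rho}\ge\frac{2\theta}{1+\theta}-2\eta$.
Substituting into~\eqref{eq:sweep} proves the lemma.
\end{proof}

We can now put the two cases together.

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
If $K$ is below a suitable constant, we return $\{V\}$, which has normalized association $1$.
Otherwise we run the algorithms of Lemmas~\ref{lem:crowded} and~\ref{lem:gauss} for both shifts, with $K-1$ in place of $K$.
We keep the best of the four partial clusterings and put all unclustered vertices into one more cluster.
By Lemma~\ref{lem:cases}, one of the four has expected value $\Omega(r)$ or $\Omega(K^{2\theta/(1+\theta)-\epsilon})$.
\end{proof}

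\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Choose $0<a<\frac{2\theta}{1+\theta}$ with $\frac{a}{1-a}\ge\frac{2\theta}{1-\theta}-\epsilon$.
Let $c_0$ be the constant of Theorem~\ref{thm:spectral} for the exponent $a$.
We run that algorithm for every power of two $K\le2n^{1/a}$, and we return the best of these clusterings and $\{V\}$ with respect to $Q^{-\theta'}$.

Choose a constant $\beta\in(0,1]$ with $2\beta^{(1-a)/a}\le c_0/2$, and let
\[
A=\beta\cdot\min\big\{\opt_\theta(G),\,(1/\theta')^{a/(1-a)}\big\}.
\]
It suffices to obtain expected value $\Omega(A)$.
If $A<1$, then $\{V\}$ has value at least $(1-\theta)A$.
Otherwise consider a power of two $K$ with $A^{1/a}\le K\le2A^{1/a}$.
By Lemma~\ref{lem:rank}, $r_\theta(G)\ge A$, so this run has expected normalized association at least $c_0A$.
Its clusters cost at most
\[
\theta'K\le2\theta'A^{(1-a)/a}\cdot A\le2\beta^{(1-a)/a}A\le c_0A/2 .\qedhere
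\]
\end{proof}

\section{Hardness of Approximation}

\subsection{The Original Cost}

We reduce from independent set.
Each node gets a star whose quality is slightly above $\theta$, and the stars of adjacent nodes share a vertex.
Merging stars increases their quality, so we have to rule out many profitable merged clusters as well.
Let $\alpha(X)$ be the independence number of $X$.
In this subsection, hidden constants depend only on $\theta$.

\begin{lemma}\label{lem:gadget}
Fix a rational $\theta\in(0,1)$.
Let $X$ be a graph on $N\ge2$ nodes, possibly with isolated nodes, and let $1\le\tau\le\Delta\le N$ be integers.
Suppose that $X$ has maximum degree at most $\Delta$ and that every node set $U$ spans $e_X(U)\le\tau|U|+\Delta|U|^2/N$ edges.
Then one can construct in polynomial time a connected graph $G$ with $\Theta(N\Delta)$ vertices such that
\[
\Omega\Big(\frac{\alpha(X)\,\tau}{\Delta}\Big)-1\ \le\ \opt_\theta(G)\ \le\ O\Big(1+\frac{\alpha(X)\,\tau^2\log N}{\Delta}\Big).
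\]
\end{lemma}

\begin{proof}
The graph $G$ has the following vertices:
\begin{itemize}
\item a \emph{center} $c_i$ for each node $i$ of $X$, and $\lceil2/\theta\rceil$ \emph{hubs};
\item for each edge $ij$ of $X$, a \emph{link} adjacent to $c_i$ and $c_j$;
\item for each $i$, a set of $L=\lceil2\Delta/(1-\theta)\rceil$ \emph{leaves} adjacent only to $c_i$;
\item for each $i$, a set of $b_i$ \emph{ballast} vertices adjacent to $c_i$ and to all hubs.
\end{itemize}
Define the surplus $s(C)=2|E(C)|-\theta\vol(C)$, so that $q(C)-\theta=s(C)/\vol(C)$.
Let $T_i$ consist of $c_i$ together with its leaves and links, and let $d_i$ be the degree of $i$ in $X$. Then
\[
s(T_i)=-\theta\deg(c_i)+(2-\theta)L+(2-2\theta)d_i=2(1-\theta)L+(2-3\theta)d_i-\theta b_i .
\]
For $b_i=0$ this is at least $3\Delta$.
We take the largest $b_i$ for which $s(T_i)\ge\tau$.
Then $1\le b_i=O(\Delta)$, $s(T_i)\le2\tau$ and $\vol(T_i)=O(\Delta)$.
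In particular, $G$ is connected and has $\Theta(N\Delta)$ vertices.

The stars $T_i$ of an independent set are disjoint, and each contributes $\Omega(\tau/\Delta)$.
The remaining vertices form one cluster, which contributes at least $-1$.
This proves the lower bound.

For the upper bound, fix a clustering.
The clusters that contain hubs contribute $O(1)$ in total.
Call a cluster $C$ \emph{profitable} if it contains no hub and $s(C)>0$.
For such a cluster, let $U=\{i:c_i\in C\}$, which is nonempty.
Let $\lost(C)$ count the edges of $X$ that have exactly one end in $U$ and whose link is not in $C$.

Every edge inside $C$ joins a center to a non-center, and we charge it to the non-center.
A center $c_i$ then adds $-\theta\deg(c_i)$ to $s(C)$, and a leaf of a center in $C$ adds $2-\theta$.
A link adds $4-2\theta$ if both of its centers are in $C$, and $2-2\theta$ if one is.
Every other vertex adds a negative amount. For ballast this holds because $2-\theta(1+\lceil2/\theta\rceil)<0$.
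Therefore
\begin{align*}
0<s(C)&\le\sum_{i\in U}s(T_i)+2\theta\,e_X(U)-2(1-\theta)\lost(C)\\
&\le4\tau|U|+2\Delta|U|^2/N-2(1-\theta)\lost(C).
\end{align*}
Since $\vol(C)\ge\Delta|U|$, we obtain
\begin{equation}\label{eq:profit}
q(C)-\theta\le\frac{4\tau}{\Delta}+\frac{2|U|}{N}
\qquad\text{and}\qquad
\lost(C)\le\frac{3\tau|U|^2}{1-\theta}.
\end{equation}

Suppose that $p_u$ profitable clusters have $u\le|U|<2u$.
An edge of $X$ between the node sets of two of them is lost by at least one of the two.
By~\eqref{eq:profit}, there are $O(p_u\tau u^2)$ such edges.
Choose one uniformly random node from each of the $p_u$ sets.
The chosen nodes span $O(p_u\tau)$ edges in expectation, so Tur\'an's theorem gives $\alpha(X)=\Omega(p_u/\tau)$.
Summing over powers of two $u$, there are $O(\alpha(X)\tau\log N)$ profitable clusters.
Their node sets are disjoint, so the first inequality in~\eqref{eq:profit} gives the upper bound.
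\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Zuckerman~\cite{Zuc07} showed that for every $\epsilon>0$ it is NP-hard to distinguish $N$-node graphs with $\alpha\ge N^{1-\epsilon}$ from those with $\alpha\le N^\epsilon$.
Every such graph satisfies the conditions of Lemma~\ref{lem:gadget} with $\Delta=N$ and $\tau=\lceil\sqrt N\rceil$.
The resulting graph has $n=\Theta(N^2)$ vertices.
Its optimum is $\Omega(N^{1/2-\epsilon})$ in the first case and $O(N^\epsilon\log N)$ in the second, which proves the first claim.
For the second claim we sparsify the input at random before applying the lemma. The details are in the appendix.
\end{proof}

\subsection{The Reduced Cost}

We use the following hypothesis of Raghavendra and Steurer~\cite{RS10}, in the form given in~\cite{RST12}.

\begin{hypothesis}
For every $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish the following cases for a regular graph, possibly with parallel edges.
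\emph{Yes:} some set $S$ with $\pi(S)=\delta$ has $q(S)\ge1-\eta$.
\emph{No:} every set $S$ with $\pi(S)=\delta$ has $q(S)\le\eta$.
\end{hypothesis}

We may assume that $\delta|V|$ is an integer and is at least $2$, since other instances are easy.
We may also assume that $\delta\le2\eta$. Indeed, a random set of measure $\delta$ has expected quality at least $\delta/2$, so otherwise there are no no-instances.

The proof of Theorem~\ref{thm:sse} has two steps.
The first produces a multigraph that, in the no-case, obeys the hypercontractive inequality up to an additive error.
The second deals with clusters that are too small for this inequality to apply.

\begin{lemma}\label{lem:gap}
Assume the Small-Set Expansion Hypothesis.
Fix rationals $\rho\in(0,1)$ and $\kappa\in(0,1/10)$, an integer $k\ge1$, and $\gamma>0$.
It is NP-hard to distinguish the following cases for a multigraph $H$ with polynomially bounded multiplicities.
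\begin{itemize}
\item \emph{Yes:} there are $k$ disjoint sets, each of measure at least $\kappa/(2k)$ and quality at least $\rho-8\kappa$.
\item \emph{No:} every $f:V(H)\to[0,1]$ satisfies $\ip{f}{Pf}\le(\E f)^{2/(1+\rho)}+\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $G=(V,E)$ be an instance of small-set expansion with parameters $\eta$ and $\delta$.
We fix $\eta\le\kappa^2/2$ at the end of the proof, independently of $\delta$.
Let $\Omega=V\times[k]$ with the uniform measure.
Let $W$ be the walk operator of $k$ disjoint copies of $G$ on $\Omega$.
Let $T_\rho$ be the operator that keeps a point of $\Omega$ with probability $\rho$ and otherwise resamples it.

Put $L=\lceil\kappa/\delta\rceil$ and $\ell=\lfloor(1-\kappa)L\rfloor$.
Since $\delta\le\kappa^2$, we have $\kappa\le L\delta\le2\kappa$ and $\ell\ge(1-2\kappa)L$.
The vertex set of $H$ is $\Omega^L$, and a random ordered edge is generated as follows.
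\begin{enumerate}[(1)]
\item Choose $x\in\Omega^L$ uniformly.
\item Independently for each $i\le\ell$, obtain $y_i$ from $x_i$ by one step of $WT_\rho W$. For $i>\ell$, choose $y_i$ uniformly.
\item Permute the coordinates of $x$ and of $y$ by two independent uniformly random permutations.
\end{enumerate}
This distribution is symmetric and has uniform marginals.
Since $L$ is a constant, its probabilities have a common denominator of polynomial size. So it defines a multigraph as required.

\emph{The yes-case.}
Let $S$ be the given set, and let $S_c=S\times\{c\}$ for $c\in[k]$.
Let $C_c$ consist of the tuples that have exactly one coordinate in $S\times[k]$, with that coordinate in $S_c$.
These sets are disjoint and invariant under permutations. Their measure is
\[
\pi(C_c)=\frac{L\delta}{k}(1-\delta)^{L-1}\in\Big[\frac{\kappa}{2k},\frac{L\delta}{k}\Big].
\]
For $i\le\ell$, both $x_i$ and $y_i$ lie in $S_c$ with probability at least $\rho\|W\one_{S_c}\|^2\ge\rho(1-\eta)^2\delta/k$.
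Independently, all other coordinates of $x$ and $y$ avoid $S\times[k]$ with probability at least $1-2L\delta$.
The resulting events for different $i$ are disjoint, so
\[
q(C_c)\ge\frac{\ell}{L}\,\rho\,(1-2\eta)(1-2L\delta)\ge\rho-8\kappa .
\]

\emph{The no-case: small sets disperse.}
We first show that if $A\subseteq\Omega$ has measure at most $B\delta/k$ for an integer $B$, then
\begin{equation}\label{eq:disperse}
\|W\one_A\|^2\le9B^2\eta\delta .
\end{equation}
By averaging over the $k$ copies, it suffices to prove this in $G$ itself, for a set $A$ of measure at most $B\delta$.

Let $A'$ be another set of measure at most $B\delta$.
Each of $A$ and $A'$ splits into at most $3B$ blocks of size at most $\lfloor\delta|V|/2\rfloor$.
Any two blocks lie in a common set $S$ of measure $\delta$, and $\ip{\one_S}{W\one_S}\le\eta\delta$.
Hence $\ip{\one_{A'}}{W\one_A}\le9B^2\eta\delta$.
The function $W\one_A$ takes values in $[0,1]$ and has mean at most $B\delta$, so it is a convex combination of indicators of such sets $A'$.
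This proves~\eqref{eq:disperse}.

\emph{The no-case: small third moments.}
Averaging $f$ over coordinate permutations changes neither $\E f$ nor $\ip{f}{Pf}$, so assume that $f$ is symmetric.
Let $f_i=\E[f\mid x_1,\dots,x_i]$ and $g_i=W^{\otimes i}f_i$.
Then $g_0,\dots,g_\ell$ is a martingale with values in $[0,1]$ and $g_0=\E f$. Moreover,
\[
\ip{f}{Pf}=\ip{g_\ell}{T_\rho^{\otimes\ell}g_\ell},\qquad
g_i-g_{i-1}=W^{\otimes i}(f_i-f_{i-1}).
\]

Fix $i\le\ell$ and $x_1,\dots,x_{i-1}$, and view $\phi=f_i-f_{i-1}$ as a function of the $i$-th coordinate.
Then $|\phi|\le1$.
By symmetry, $\phi(x_i),\dots,\phi(x_L)$ are the first-order components of $f(x_1,\dots,x_{i-1},\cdot)$.
They are orthogonal, and this function has variance at most $1$. So
\[
\|\phi\|_2^2\le\frac1{L-i+1}\le\frac1{\kappa L}\le\frac{\delta}{\kappa^2}.
\]
For $\xi>0$, the set $A=\{|\phi|>\xi\}$ has measure at most $B\delta/k$, where $B=\lceil k/(\kappa\xi)^2\rceil$.
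Since $|\phi|\le\min\{|\phi|,\xi\}+\one_A$, inequality~\eqref{eq:disperse} gives
\[
\|W\phi\|_3^3\le4\big(\xi\|\phi\|_2^2+\|W\one_A\|_2^2\big)\le4\delta\big(\xi/\kappa^2+9B^2\eta\big).
\]
Applying $W$ to the first $i-1$ coordinates does not increase third moments. As $L\delta\le2\kappa$, we get
\begin{equation}\label{eq:third}
\sum_{i=1}^{\ell}\E|g_i-g_{i-1}|^3\le8\kappa\big(\xi/\kappa^2+9B^2\eta\big).
\end{equation}

\emph{The no-case: conclusion.}
We follow the coordinate-by-coordinate method of De, Mossel and Neeman~\cite{DMN13}.
Let $\beta=1/(1+\rho)$, and choose $\zeta>0$ such that $(s+\zeta)^{2\beta}\le s^{2\beta}+\gamma/2$ for all $s\in[0,1]$.
Define
\[
\Psi(s,t)=(s+\zeta)^\beta(t+\zeta)^\beta\qquad\text{on }[0,1]^2 .
\]
We have $\Psi(s,t)\ge st$, and the third derivatives of $\Psi$ are bounded in terms of $\zeta$.

Let $(x,y)$ be a pair drawn from $T_\rho^{\otimes\ell}$, and condition on its first $i-1$ coordinates.
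Put $s=g_{i-1}(x)$, $t=g_{i-1}(y)$, $D=g_i(x)-s$ and $D'=g_i(y)-t$.
The increments $D$ and $D'$ have mean zero, and $\E[DD']\le\rho\|D\|_2\|D'\|_2$.
Since $1-\beta=\rho\beta$, the expected second-order term in the Taylor expansion of $\Psi(s+D,t+D')$ is at most
\[
-\frac{\rho\beta^2}{2}\,\Psi(s,t)\bigg(\frac{\|D\|_2}{s+\zeta}-\frac{\|D'\|_2}{t+\zeta}\bigg)^2\le0 .
\]
Hence $\E\Psi(s+D,t+D')\le\Psi(s,t)+C_\zeta(\E|D|^3+\E|D'|^3)$ for a constant $C_\zeta$.
Summing over $i$ gives
\[
\ip{f}{Pf}\le\E\,\Psi(g_\ell(x),g_\ell(y))\le(\E f+\zeta)^{2\beta}+2C_\zeta\sum_{i=1}^{\ell}\E|g_i-g_{i-1}|^3 .
\]
By~\eqref{eq:third}, the last term is at most $\gamma/2$ if we choose first $\xi$ and then $\eta$ small enough.
\end{proof}

Lemma~\ref{lem:gap} says nothing about clusters of measure below $\gamma$, and a few such clusters could already give a large value.
We remove them as the supposed algorithm finds them, and call it again.
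Repeated removal of this kind is a standard way of accumulating small non-expanding sets.

\begin{lemma}\label{lem:peel}
Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
Fix rationals $0<\theta'\le\theta<1$ and let $\Gamma=(1/\theta')^{2\theta/(1-\theta)}$.
There is $\kappa>0$ such that the following holds for every fixed $k$.
No randomized polynomial-time algorithm, given a graph with $k$ disjoint sets of quality at least $\theta+\kappa$, finds with probability at least $1/2$ a clustering with $Q^{-\theta'}>\Gamma+3$.
\end{lemma}

\begin{proof}
Choose a rational $\kappa>0$ so small that
\[
\rho:=\theta+10\kappa<1,\qquad\vartheta:=\theta'-\kappa>0,\qquad(1/\vartheta)^{2\rho/(1-\rho)}\le\Gamma+1/2 .
\]
Let $b=(1-\rho)/(1+\rho)$.
Choose a rational $p_1>0$ with $p_1\le\kappa^2/(4k)$ and $(2p_1)^b\le\vartheta^2/32$.
Put $p_0=\vartheta p_1/4$ and $\gamma=p_0^2/2$.
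Let $H$ be an instance of Lemma~\ref{lem:gap}, and let $\pi$ and $q_H$ refer to $H$.
In the no-case, every nonzero $f:V(H)\to[0,1]$ satisfies
\begin{equation}\label{eq:no}
q_H(f)\le(\E f)^b+\gamma/\E f .
\end{equation}

Suppose that the algorithm exists.
By repeating it and keeping the best output, we make its failure probability exponentially small.
We use it to decide $H$.

We maintain a set $U\subseteq V(H)$, which is initially empty.
In each round we merge $U$ into a single vertex, adding up multiplicities.
We then apply Lemma~\ref{lem:blowup} with $J=\lceil2/\kappa\rceil$ and run the algorithm on the resulting simple graph. Let $\CC$ be its output.

For $C\in\CC$, let $t_C$ be the fraction of the cloud of the merged vertex that lies in $C$ (zero if $U=\emptyset$).
Let $f_C:V(H)\to[0,1]$ record the fractions of the other clouds, with $f_C=0$ on $U$.
In the merged multigraph, the edges at the merged vertex contribute at most $2t_C$ to the quality of these fractions.
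Hence $q(C)\le q_H(f_C)+2t_C+\kappa$. Since $\sum_Ct_C\le1$, we get
\begin{equation}\label{eq:soft}
Q^{-\theta'}(\CC)\le2+\sum_{C\in\CC}\big(q_H(f_C)-\vartheta\big).
\end{equation}
Call $C$ \emph{tiny} if $q_H(f_C)>\vartheta$ and $\E f_C<p_0$. We proceed as follows.
\begin{enumerate}[(a)]
\item If $Q^{-\theta'}(\CC)\le\Gamma+3$, answer no.
\item Otherwise, if there is no tiny cluster, answer yes.
\item Otherwise take a tiny cluster $C$ and add $A=\{v:f_C(v)>\vartheta/4\}$ to $U$. If now $\pi(U)\ge p_1$, answer yes. If not, start a new round.
\end{enumerate}

Consider step (c) and write $f=f_C$.
By Markov's inequality, $\pi(A)\le4\E f/\vartheta<p_1$.
Also $f(u)f(v)\le\one_A(u)\one_A(v)+\frac\vartheta4(f(u)+f(v))$, so
\[
\ip{\one_A}{P\one_A}\ge\ip{f}{Pf}-\frac\vartheta2\E f>\frac\vartheta2\E f\ge\frac{\vartheta^2}8\pi(A).
\]
In particular $A$ is nonempty, and it is disjoint from the old set $U$.
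So there are at most $|V(H)|$ rounds.
Moreover, $U$ is always a disjoint union of sets of quality at least $\vartheta^2/8$, so $q_H(U)\ge\vartheta^2/8$ once $U$ is nonempty.

Suppose that $H$ is a yes-instance.
At the start of each round $\pi(U)<p_1$.
Removing $U$ from one of the $k$ given sets lowers its quality by at most $2p_1/(\kappa/2k)\le\kappa$.
So the graph passed to the algorithm has $k$ disjoint sets of quality at least $\rho-9\kappa=\theta+\kappa$.
With high probability we never answer no.

Suppose that $H$ is a no-instance.
A yes answer in step (c) would give $p_1\le\pi(U)<2p_1$.
Then~\eqref{eq:no} would imply $q_H(U)\le(2p_1)^b+\gamma/p_1\le\vartheta^2/16$, a contradiction.

It remains to exclude step (b).
If there is no tiny cluster, every positive term in~\eqref{eq:soft} has $\E f_C\ge p_0$, so there are at most $1/p_0$ of them.
For every $s\ge0$ we have $s^b-\vartheta\le s\,\vartheta^{-(1-b)/b}$, as one sees by treating $s^b\le\vartheta$ and $s^b>\vartheta$ separately.
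Since $\sum_C\E f_C\le1$ and $(1-b)/b=2\rho/(1-\rho)$, inequalities~\eqref{eq:no} and~\eqref{eq:soft} give
\[
Q^{-\theta'}(\CC)\le2+(1/\vartheta)^{2\rho/(1-\rho)}+\gamma/p_0^2\le\Gamma+3 .
\]
So we would already have answered no in step (a).
We have thus decided an NP-hard problem in randomized polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sse}]
Apply Lemma~\ref{lem:peel} with $k\ge(M+1)/\kappa$.
A graph with $k$ disjoint sets of quality at least $\theta+\kappa$ has $\opt_\theta\ge k\kappa-1\ge M$.
\end{proof}

\section{Conclusion}

For every fixed rational cost $\theta\in(0,1)$ per cluster, the normalized association objective is NP-hard to approximate within a polynomial factor.
A constant factor becomes possible when the algorithm pays only $\opt_\theta^{-(1-\theta)/(2\theta)-\epsilon}$ per cluster.
This exponent is optimal under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

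Some questions remain.
At the original cost we do not determine the exponent of $n$, which lies between the bounds of Theorem~\ref{thm:np} and the trivial ratio $O(n)$.
Theorem~\ref{thm:sse} concerns constant $\theta'$ and $M$, and does not exclude better trade-offs when the optimum grows polynomially with $n$.
Finally, our algorithm runs in polynomial time, and we do not know whether linear time is enough, as it is for $\lambda\ge0$.

\appendix

\section{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:blowup}]
Take a prime $p$ with $J\max a_{uv}\le p\le2J\max a_{uv}$.
For $0\le j\le p$, let $Y_j$ be the Cayley graph on $\mathbb{F}_p^2$ generated by the nonzero points of the $j$ lines through the origin with slopes $0,\dots,j-1$.
It is simple and has degree $j(p-1)$.
A nontrivial character is trivial on at most one of these lines, so the corresponding eigenvalue is $p-j$ or $-j$.
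In either case its absolute value is at most $p$.

The graph $H'$ has vertex set $V(H)\times\mathbb{F}_p^2$.
We join $(u,x)$ to $(v,y)$ if $xy$ is an edge of $Y_{Ja_{uv}}$.
Every vertex of cloud $u$ has exactly $J(p-1)a_{uv}$ neighbors in cloud $v$.
So the walk on $H'$ acts on functions that are constant on clouds in the same way as the walk on $H$.
This proves the claims about unions of clouds and about $r_\theta$.

For a general set $C$, we have $\vol(C)=p^2J(p-1)\sum_u\deg(u)f(u)$.
The expander mixing lemma gives
\[
2|E(C)|\le p^2J(p-1)\sum_{u,v}a_{uv}f(u)f(v)+p^3\sum_{u,v:\,a_{uv}>0}\sqrt{f(u)f(v)} .
\]
The last sum is at most $\sum_{u,v}a_{uv}(f(u)+f(v))/2=\sum_u\deg(u)f(u)$.
Hence $q(C)\le q(f)+p/(J(p-1))\le q(f)+2/J$.
\end{proof}

\begin{proof}[Proof of the second claim of Theorem~\ref{thm:np}]
Let $X_0$ be an $N$-node instance from~\cite{Zuc07}.
Obtain $X$ by keeping each edge independently with probability $N^{-1/2}$.
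Let $\Delta=\lceil3\sqrt N\rceil$ and $\tau=\lceil3\log_2N\rceil$.

A binomial variable $Y$ sat\-is\-fies $\E2^Y\le e^{\E Y}$, and hence $\Pr[Y\ge2\E Y+t]\le2^{-t}$.
So with high probability all degrees in $X$ are at most $\Delta$.
Also, a fixed set of $u$ nodes spans more than $u^2/\sqrt N+\tau u$ edges with probability at most $N^{-3u}$.
By a union bound, $X$ satisfies the conditions of Lemma~\ref{lem:gadget} with high probability.
The resulting graph has $n=\Theta(N^{3/2})$ vertices.

If $\alpha(X_0)\ge N^{1-\epsilon}$, then the same holds for $X$, and $\opt_\theta=\Omega(N^{1/2-\epsilon})$.
This is at least $n^{1/3-\epsilon}$ for large $N$.

If $\alpha(X_0)\le N^\epsilon$, let $u=\lceil8N^{1/2+\epsilon}\ln N\rceil$.
By Tur\'an's theorem, any $u$ nodes span at least $u^2/(4N^\epsilon)$ edges of $X_0$.
They are therefore independent in $X$ with probability at most $\exp(-u^2/(4N^{1/2+\epsilon}))\le N^{-2u}$.
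So with high probability $\alpha(X)<u$, and then $\opt_\theta=O(N^\epsilon\log^4N)$.
This is at most $n^\epsilon$ for large $N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:k}]
For $0<\eta<\rho$, the given $k$-clustering shows that $\opt_{\rho-\eta}\ge\eta k$.
By Lemma~\ref{lem:rank}, $r_{\rho-\eta}\ge\eta k$.
Apply Theorem~\ref{thm:spectral} with threshold $\rho-\eta$, error $\eta$ and $K=\lfloor k^{(1+\rho)/(2\rho)+\epsilon}\rfloor$.
If $\eta$ is small enough in terms of $\rho$ and $\epsilon$, both terms in the minimum are $\Omega(k)$.

For the lower bound, suppose that an algorithm achieves expected normalized association $ck$ with at most $k^{1+a}$ clusters, where $a<(1-\rho)/(2\rho)$.
We may assume that $a>0$.
Choose a rational $\theta\in(\rho,1)$ with $2a\theta/(1-\theta)<1$.
Take a large constant $k$ and a rational $\theta'\in[ck^{-a}/4,\,ck^{-a}/2]$.

A graph with $k$ disjoint sets of quality at least $\theta$ has a $k$-clustering with normalized association at least $\theta(k-1)\ge\rho k$, obtained by adding all other vertices to one of the sets.
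On such a graph the algorithm achieves $\E[Q^{-\theta'}]\ge ck/2$.
Since $\Gamma=(1/\theta')^{2\theta/(1-\theta)}=o(k)$, this is at least $\Gamma+4$ for large $k$.
As $Q^{-\theta'}\le n$ always, the output has value greater than $\Gamma+3$ with probability at least $1/n$.
Repeating the algorithm $n$ times contradicts Lemma~\ref{lem:peel}.
\end{proof}

\end{document}
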